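# Newton Method for Doubly Entropic Wasserstein Barycenters with Complexity Independent of the Regularization Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the work needed before Newton's method converges quadratically on the fixed-support doubly entropic Wasserstein barycenter problem. Pan et al. bound this initial phase by a quantity exponential in $1/\eta$, where $\eta$ is the inner regularization parameter. Published general-purpose guarantees are at least linear in $1/\eta$. We remove the dependence on $\eta$. When the weights are comparable and the two regularization parameters are of the same order, we compute a warm start in a number of real operations polynomial in the dimensions alone. From this point, $\lceil\log_2\log_2(1/\epsilon)\rceil$ exact Newton steps give every entry of the barycenter and of the transport plans within a factor $e^{\pm\epsilon}$. The proof rests on a bound for the inverse Hessian that does not involve its smallest eigenvalue.

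## 1 Introduction

A Wasserstein barycenter [1] is an average of probability measures in the geometry of optimal transport. Given measures $\mu_1,\dots,\mu_K$ on $m$ points, weights $w_k$, costs $C_k\in[0,\Delta]^{n\times m}$, and a reference measure $\pi$ on $n$ points, the doubly entropic barycenter [5] is the probability vector $v^\star$ that solves

$$\min_{v}\ \sum_{k=1}^K w_k\min_{X_k\ge0,\ X_k\mathbf 1=v,\ X_k^\top\mathbf 1=\mu_k}\Big\{\langle C_k,X_k\rangle+\eta\,\mathrm{KL}(X_k,v\mu_k^\top)\Big\}+\tau\,\mathrm{KL}(v,\pi).\tag{1}$$

The usual choices are $\tau=\eta$ [2] and $\tau=\eta/2$ [5], with $\eta$ small to limit the bias.

Damped Sinkhorn iterations reduce the dual gap to $O(\Delta^2/(t\min\{\eta,\tau\}))$ in $t$ steps [6]. For high accuracy, Pan et al. [12] introduced a shifted Newton method, NWB, and a sparse variant, SNWB. Both converge globally, with a local quadratic rate. For $m=n$, $w_k=\Theta(1/K)$ and $\tau=\Theta(\eta)$, the number of iterations before the quadratic phase is bounded in [12, Proposition 5.4] by

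$$O\Big(\big(K^3/\eta+n\eta/K\big)\,e^{\Delta'/\eta}\Big),\tag{2}$$

where $\Delta'$ depends on the instance.

General results already improve on (2). Gradient-regularized Newton methods converge linearly on quasi-self-concordant functions [8, 17], including duals of entropic linear programs [13], and they can be accelerated [4, 8]. Cutting-plane methods [21] and interior-point methods for geometric programs [3] also converge linearly. However, the Hessian at the solution can have a positive eigenvalue of size $e^{-\Omega(\Delta/\eta)}$. These guarantees must then be invoked at an exponentially small tolerance, so the resulting bounds are at least linear in $\Delta/\eta$.

Bounds independent of the data are known for matrix scaling [7, 10]. They control the additive marginal error and have at best a logarithmic dependence on the accuracy. Barycenters present a further difficulty: with three or more measures, the constraint matrix is in general not totally unimodular [9].

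In this paper, we replace (2) by a bound that does not depend on $\eta$. We keep the dual objective of [12], remove the shift from the Newton system, and design a warm start that determines the masses from the largest to the smallest.

Several ideas come from earlier work. Weight-independent bounds for least squares appear in [18, 20], and maximum-weight bases are used for this purpose in [11]. Processing variables by magnitude follows [16, 19, 22], and starting a scaling problem from a linear program follows [10]. We adapt these ideas to the nested, nonseparable dual of (1).

**Contributions.**

- **Local convergence.** For fixed $K$, $m$, $w$ and $\tau/\eta$, Newton's method converges quadratically in a neighborhood of radius $\Omega(\eta)$, with constant $O(1/\eta)$ (Theorem 5.1). The constant in [12, Theorem 5.3] can be exponential in $1/\eta$.
- **Global complexity.** In the setting of (2), and also when $m\ne n$, this neighborhood is reached in $\mathrm{poly}(K,m,n)$ operations for all $\eta$, $C_k$, $\mu_k$ and $\pi$ (Theorem 5.3).
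- **The original algorithms.** For fixed data, NWB and SNWB need $O(\eta^{-3})$ initial iterations, and NWB can need $\Omega(1/\eta)$ (Proposition 5.4).

All proofs are in Appendix B.

**Notation.** The vectors $\mu_k$, $\pi$ and $w$ are strictly positive probability vectors, and $m\ge2$. We put $d=Km$, write $h_{kj}$ for entry $j$ of block $k$ of $h\in\mathbb R^d$, and stack the $\mu_k$ into $\mu$. Also, $\operatorname{osc}x=\max_jx_j-\min_jx_j$. An *operation* is an exact arithmetic operation, comparison, exponential or logarithm of real numbers.

## 2 Background

### 2.1 The Dual Problem

Let $a_k=w_k\eta/\tau$ and $T=\sum_ka_k=\eta/\tau$. For $u\in\mathbb R^d$, define

$$v_i(u)=\pi_i\prod_k\Big(\sum_j\mu_{kj}e^{u_{kj}/a_k-C_{kij}/\eta}\Big)^{a_k},\qquad P_{kij}(u)=\frac{\mu_{kj}e^{u_{kj}/a_k-C_{kij}/\eta}}{\sum_{j'}\mu_{kj'}e^{u_{kj'}/a_k-C_{kij'}/\eta}}.$$

Put $X_{kij}=v_iP_{kij}$ and $S=\sum_iv_i$. Under the substitution $u_k=w_k\beta_k/\tau$, the dual objective of [12] is

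$$\mathcal L(\beta)=\tau\big(\log S(u)-\mu^\top u\big).$$

We use the following facts from [12]. The function $\mathcal L$ is convex and is invariant under adding a constant to each block. These shifts form the kernel of its Hessian, and modulo them $\mathcal L$ has a unique minimizer $\beta^\star$. At this minimizer, $v/S$ and $X_k/S$ are the barycenter $v^\star$ and the optimal plans $X_k^\star$.

We mostly work with

$$f(u)=S(u)-\mu^\top u\qquad\text{on}\qquad W_0=\{u:\ u_{k1}=0\text{ for }k\ge2\}.$$

The function $f$ is invariant under block shifts that sum to zero, and $W_0$ is a complement of these shifts. Let $o\in W_0$ be the indicator of the first block, so that $S(u+so)=e^sS(u)$ and $\mu^\top o=1$. Up to block shifts, each $\beta$ corresponds to one *normalized* point $u\in W_0$, meaning that $S(u)=1$. The normalized point $u^\star$ of $\beta^\star$ is stationary for $f$.

### 2.2 Linear Programming

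We use the following theorem of Vavasis and Ye [22], a real-number version of the theorem of Tardos [19]. *A linear program whose constraint matrix has entries in $\{0,\pm1\}$, with arbitrary real objective and right-hand side, can be solved exactly in a number of operations polynomial in the dimensions of the matrix.* Over a polytope, Gaussian elimination then produces an optimal vertex.

We also need to allow one real column. This follows from the standard analysis of Dinkelbach's method [14], which we include for completeness.

**Lemma 2.1.** *Let $A$ have entries in $\{0,\pm1\}$, and let $b$ and $c\ge0$ be real vectors. Suppose that $Ay\le b+sc$ is feasible for some $s$. Then the infimum of such $s$, possibly $-\infty$, can be computed in a number of operations polynomial in the dimensions of $A$.*

## 3 The Exact Newton Method

We analyze the iteration

$$\beta^{t+1}=\beta^t-\nabla^2\mathcal L(\beta^t)^\dagger\,\nabla\mathcal L(\beta^t),\tag{3}$$

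where $\dagger$ denotes the pseudoinverse. The constants in the analysis are

$$L=1+2\sum_k\frac1{a_k},\quad\kappa=d!,\quad\chi=\big(d^2L(1+T)m^K\kappa^2\big)^d,\quad\Gamma=\chi^2(4nd)^{4(1+T)}.$$

They do not depend on $C_k$, $\mu_k$ or $\pi$, and they depend on $\eta$ and $\tau$ only through their ratio.

### 3.1 Gradient and Hessian

For a tuple $\mathbf j\in[m]^K$, put $h(\mathbf j)=\sum_kh_{kj_k}$, and define

$$p_u(i,\mathbf j)=v_i\prod_kP_{kij_k},\qquad\|h\|=\max_{\mathbf j}|h(\mathbf j)|,\qquad N_u(h)=\sum_{i,\mathbf j}p_u(i,\mathbf j)\,|h(\mathbf j)|.$$

The masses $v_i$ and $X_{kij}$ are marginals of $p_u$. On $W_0$, every coordinate of $h$ is a value $h(\mathbf j)$ or a difference of two such values. Hence $\|\cdot\|$ is a norm there, with $\|h\|\le\sqrt K\|h\|_2$ and $\|h\|_2\le2\sqrt d\,\|h\|$. For a subspace $W\subseteq W_0$, let

$$\|g\|_W=\max\{g^\top z:\ z\in W,\ \|z\|\le1\}.$$

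Let $\mathbb E_i$ denote expectation over $\mathbf j$ with the product law $\prod_kP_{kij_k}$, and let $\tilde h_k=h_{kj_k}-\mathbb E_ih_{kj_k}$. The gradient $g=\nabla f(u)$ and the Hessian $H=\nabla^2f(u)$ are given by

$$g^\top z=\sum_{i,\mathbf j}p_u(i,\mathbf j)z(\mathbf j)-\mu^\top z,\qquad z^\top Hh=\sum_iv_i\Big(\mathbb E_iz\;\mathbb E_ih+\sum_k\frac{\mathbb E_i[\tilde z_k\tilde h_k]}{a_k}\Big).\tag{4}$$

**Proposition 3.1.** *For all $u,h,z$:*

1. *$|\partial_h\log p_u(i,\mathbf j)|\le L\|h\|$ and $\|\partial_hp_u\|_1\le LN_u(h)$.*
2. *$|z^\top Hh|\le LN_u(h)\|z\|$ and $h^\top Hh\ge(1+T)^{-1}\sum_{i,\mathbf j}p_u(i,\mathbf j)h(\mathbf j)^2$.*
3. *$|D^3f(u)[z,h,h]|\le3L^2N_u(z)\|h\|^2$.*

In particular, $H$ is positive definite on $W_0$. Since $f$ has a minimizer, it is coercive on $W_0$.

### 3.2 Stability without Eigenvalue Bounds

Call a subspace $W\subseteq W_0$ *admissible* if it is the kernel of a matrix with entries in $\{0,\pm1\}$. The next estimate takes the place of a lower bound on the spectrum of $H$.

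**Proposition 3.2.** *If $W$ is admissible, then $N_u(h)\le\chi\|Hh\|_W$ for all $u$ and all $h\in W$. Moreover, if $h\in W_0$ and $|z^\top Hh|\le\epsilon N_u(z)$ for all $z\in W_0$, then $\|h\|\le\chi\epsilon$.*

Integration gives two nonlinear estimates.

**Proposition 3.3.** *Let $u,u'\in W_0$.*

1. *If $W$ is admissible and $u'-u\in W$, then $\|p_{u'}-p_u\|_1\le L\chi\|g(u')-g(u)\|_W$.*
2. *If $|g(u)^\top z|\le\epsilon N_u(z)$ for all $z\in W_0$, and $3\chi\epsilon\le1/L$, then $\|u-u^\star\|\le3\chi\epsilon$.*

The second estimate sets the target for the warm start. In each direction, the gradient must be small relative to the mass that this direction moves.

## 4 The Layered Warm Start

### 4.1 Freezing Strategy

We maintain a point $u$, an admissible subspace $W$ of permitted moves, and a set $I\subseteq[n]$ of frozen rows. Each $i\in I$ has a reference tuple $\mathbf j^i$ with $h(\mathbf j^i)=0$ for all $h\in W$. There are two kinds of *active items*:

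- a row $i\notin I$, whose mass is $v_i$;
- an entry $(k,i,j)$ with $i\in I$ such that $h\mapsto h_{kj}-h_{kj^i_k}$ is not identically zero on $W$, whose mass is $X_{kij}$.

If no item is active, then $h(\mathbf j)=0$ for all $h\in W$ and all $\mathbf j$, so $W=\{0\}$.

To *freeze* a row $i$, we choose $j^i_k\in\arg\max_jP_{kij}$ for each $k$, add $i$ to $I$, and put $\phi(h)=h(\mathbf j^i)$. To freeze an entry $(k,i,j)$, we put $\phi(h)=h_{kj}-h_{kj^i_k}$. In both cases $W$ is replaced by $W\cap\ker\phi$.

The active masses can be arbitrarily small, so we first locate them on a logarithmic scale. At the current point, define $\ell(h)$ as the maximum over the active items of

$$\log v_i+\sum_k\max_j\big(h_{kj}+a_k\log P_{kij}\big)\ \ \text{(rows)},\qquad\log X_{kij}+\frac{h_{kj}-h_{kj^i_k}}{a_k}\ \ \text{(entries)}.\tag{5}$$

With one auxiliary variable for each inner maximum, the conditions $h\in W$ and $\ell(h)\le s$ form a system of the type in Lemma 2.1.

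### 4.2 The Proposed Algorithm

Each stage finds the next scale $\lambda$ by linear programming, solves the problem on $u+W$ accurately relative to $\lambda$, and freezes one item.

**Algorithm 1 (layered warm start).**

1. Set $W=W_0$, $I=\emptyset$ and $u=-(\log S(0))\,o$.
2. While $W\ne\{0\}$:
   - (a) Form $\ell$ at $u$, and compute $\lambda=\max\{\|\mu\|_W,\ \inf_{h\in W}e^{\ell(h)}\}$.
   - (b) Compute $\hat h\in\arg\max\{\mu^\top h:\ h\in W,\ \ell(h)\le\log\lambda\}$.
   - (c) Apply the central-cut ellipsoid method on $W$ to
   $$F(z)=f(u+\hat h+z)/\lambda+\Gamma^{-19}\|z\|_2^2.$$
   Start from the ball of radius $2\Gamma^{11}$ about $0$. Stop when the volume falls below that of a ball of radius $\Gamma^{-24}$, or when a gradient vanishes. Let $z$ be the center with the least value of $F$.
   - (d) Set $u\leftarrow u+\hat h+z$, and freeze an active item of largest mass at this new point.
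3. Output $\beta^0$, where $\beta^0_k=\tau u_k/w_k$.

## 5 Theoretical Analysis

We measure the error by

$$E(\beta)=\frac1\tau\sum_kw_k\operatorname{osc}(\beta_k-\beta^\star_k),$$

and put $Q=10L^2\chi$. This constant depends only on $K$, $m$, $w$ and $\eta/\tau$. We begin with the local behavior of (3).

**Theorem 5.1.** *If $E(\beta^t)\le1/L$, then $E(\beta^{t+1})\le Q\,E(\beta^t)^2$.*

The next lemma describes one stage of the warm start.

**Lemma 5.2.** *Suppose that, at the start of a stage, there is $\bar Z>0$ such that*

- *$\|g(u)\|_W\le\bar Z$, and every active mass is at most $\bar Z$;*
- *$v_i\ge\bar Z/4$ and $P_{kij^i_k}\ge1/(4m)$ for all $i\in I$ and all $k$.*

*Then the stage is well defined. Its new point $u'$ satisfies $\|g(u')\|_W\le\Gamma^{-5}Z$, where $Z$ is the largest active mass at $u'$. Here $W$ and $Z$ are taken before the freeze.*

Combining the stages gives our main result.

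**Theorem 5.3.** *Algorithm 1 stops after at most $n+Km$ stages and uses*

$$\mathrm{poly}\big(K,\ m,\ n,\ \eta/\tau,\ \log L\big)$$

*operations. Started from its output, iteration (3) satisfies $E(\beta^{t+1})\le QE(\beta^t)^2$ and $QE(\beta^t)\le2^{-2^t}$ for every $t\ge0$. The associated normalized barycenters and plans satisfy*

$$\max_i\Big|\log\frac{v^t_i}{v^\star_i}\Big|\le2^{-2^t},\qquad\max_{k,i,j}\Big|\log\frac{X^t_{kij}}{X^\star_{kij}}\Big|\le2^{-2^t}.$$

*In particular, if $w_k=\Theta(1/K)$ and $\tau=\Theta(\eta)$, then $L=O(K^2)$. The quadratic phase then begins after $\mathrm{poly}(K,m,n)$ operations, independently of $\eta$, $C_k$, $\mu_k$ and $\pi$.*

In [12], the quadratic phase is certified by a gradient threshold $\epsilon_{\rm phase}$, which is $e^{-O(1/\eta)}$ for fixed data. Theorem 5.3 gives $\|\nabla\mathcal L(\beta^t)\|_2\le2\cdot2^{-2^t}$, so this threshold is also met after $\log_2(1/\eta)+O(1)$ Newton steps.

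Finally, we compare with the original algorithms. They move along

$$-\big(H_\rho+\|\nabla\mathcal L\|_2\,\mathrm{Id}\big)^{-1}\nabla\mathcal L,$$

using Armijo backtracking from step size one, with parameter $\sigma\in(0,1/2)$ and factor $c\in(0,1)$. By [12, Proposition 4.1 and Theorem 4.2], $H_\rho$ is positive semidefinite, has the same kernel as $\nabla^2\mathcal L$, and satisfies $\|H_\rho-\nabla^2\mathcal L\|_2\le C_E\|\nabla\mathcal L\|_2$. Here $C_E=0$ for NWB. For SNWB with sparsification parameter $C_\rho$, one has $C_E=8mnC_\rho(\max_kw_k)(1/\eta+1/\tau)$.

**Proposition 5.4.**

1. *Let $M=2/\eta+2/\tau$ and $A=1+C_E+M$. Let $R$ be the Euclidean diameter of the initial sublevel set in the orthogonal complement of the kernel. NWB and SNWB satisfy $\|\nabla\mathcal L(\beta^t)\|_2\le\epsilon$ whenever*
$$t\ge\frac{4(1+C_E)}c\Big(\log\frac2\epsilon+\frac{A^2R}\sigma\log\frac{2MR}{\epsilon^2}\Big).$$
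2. *For all $\Delta,\eta,\tau>0$, there is an instance with $K=m=n=2$ whose Hessian at $\beta^\star$ has a positive eigenvalue of at most $e^{-\Delta/(2\eta)}/\eta$. Consider any iteration on it from $\beta^0=0$ that uses the exact Hessian, nonnegative scalar shifts, and step sizes in $(0,1]$. Then $E(\beta^t)\ge E(\beta^0)/2$ for all $t\le\Delta/(8\eta)$.*

Fix the data and the initial point, and take $\tau=\Theta(\eta)$ and $C_\rho=O(\eta)$, as in [12]. Then $C_E$ is bounded as $\eta\to0$, and so is $R$, by the coercivity estimate in [12]. Part 1 therefore replaces (2) by $O(\eta^{-3})$ without changing the algorithms. Part 2 shows that shifting and damping alone cannot give a bound independent of $\eta$.

## 6 Conclusion

The exponential ill-conditioning of the barycenter dual need not affect the number of operations required to solve it. The local rate of Newton's method is governed by the integer structure of the marginal constraints. The same structure allows the masses to be determined one scale at a time. For the standard regularization choices, the work before quadratic convergence is therefore polynomial in the dimensions alone. Appendix A states the limitations.

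## A Limitations

Like the analysis in [12], ours assumes exact real arithmetic, and it gives no bound on bit complexity. The polynomial in Theorem 5.3 has high degree, and $Q$ is exponential in a polynomial of $Km$. We have not tested Algorithm 1 numerically. The bounds still depend on $\eta/\tau$ and, logarithmically in the operation count, on the smallest weight. Theorems 5.1 and 5.3 use exact Hessians. For thresholded Hessians we prove only Proposition 5.4(1).

## B Proofs of Theoretical Results

When we absorb a factor into $\Gamma$, we use $m,K\le d$ and the inequalities

$$\chi\ge1024L^2(1+T)^2,\qquad\chi\ge d\kappa(1+T),\qquad\chi\ge\kappa(4m)^K.$$

### B.1 Proof of Lemma 2.1

Let $\Omega=\{x\ge0:\ A^\top x=0,\ \mathbf 1^\top x\le1\}$. By Farkas' lemma, $s$ is feasible if and only if $(b+sc)^\top x\ge0$ on $\Omega$. Find a vertex $x_0$ that maximizes $c^\top x$ on $\Omega$. If $c^\top x_0=0$, feasibility does not depend on $s$, and the infimum is $-\infty$.

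Otherwise, for $l\ge1$, put $s_l=-b^\top x_{l-1}/c^\top x_{l-1}$ and find a vertex $x_l$ minimizing $(b+s_lc)^\top x$. Set

$$\alpha_l=-(b+s_lc)^\top x_l\ge0,\qquad\gamma_l=c^\top x_l.$$

Every feasible $s$ is at least $s_l$. If $\alpha_l=0$, then $s_l$ is feasible and we stop. If $\alpha_l>0$, then $\gamma_l>0$ because some $s$ is feasible, and $s_{l+1}=s_l+\alpha_l/\gamma_l$.

Optimality of $x_l$ gives $\alpha_l\ge\alpha_{l+1}+(s_{l+1}-s_l)\gamma_{l+1}$, that is,

$$\alpha_{l+1}/\alpha_l+\gamma_{l+1}/\gamma_l\le1.$$

Thus both sequences are nonincreasing, and $\alpha_{l+1}\gamma_{l+1}\le\alpha_l\gamma_l/4$. Before termination, the positive numbers

$$\psi_l=\alpha_{l+1}\gamma_l=\langle bc^\top,Y_l\rangle,\qquad Y_l=x_lx_{l+1}^\top-x_{l+1}x_l^\top,$$

are therefore nonincreasing and satisfy $\psi_{l+2}\le\psi_l/4$.

The matrices $Y_l$ are rational, with encoding length polynomial in the dimensions of $A$. If $Y_l$ lies in the span of $\{Y_{l'}:l'\ge l+q\}$, Cramer's rule gives $\psi_l\le2^{\rm poly}\psi_{l+q}$. This is impossible once $q$ exceeds a fixed polynomial. Hence the span of the remaining matrices loses a dimension every $q$ steps, and the number of steps is polynomial. ∎

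### B.2 Proofs of Propositions 3.1–3.3

**Proof of Proposition 3.1.** We have $|\tilde h_k|\le\operatorname{osc}h_k\le2\|h\|$. By independence, $\tilde h_k=\mathbb E_i[h-\mathbb E_ih\mid j_k]$, so $\mathbb E_i|\tilde h_k|\le2\,\mathbb E_i|h|$. Part 1 now follows from

$$\partial_h\log p_u(i,\mathbf j)=\mathbb E_ih+\sum_k\tilde h_k/a_k.$$

The first inequality in part 2 follows from $z^\top Hh=\sum_{i,\mathbf j}\partial_hp_u(i,\mathbf j)\,z(\mathbf j)$. The second follows from (4), since $\mathbb E_ih^2=(\mathbb E_ih)^2+\sum_k\mathbb E_i\tilde h_k^2$ and $a_k\le1+T$.

For part 3, the contribution of row $i$ to $D^3f[z,h,h]$ is $v_i$ times

$$\mathbb E_iz\,(\mathbb E_ih)^2+\sum_k\frac{\mathbb E_iz\;\mathbb E_i\tilde h_k^2+2\,\mathbb E_ih\;\mathbb E_i[\tilde z_k\tilde h_k]}{a_k}+\sum_k\frac{\mathbb E_i[\tilde z_k\tilde h_k^2]}{a_k^2}.$$

With $s=\sum_k1/a_k$, its absolute value is at most $(1+12s+8s^2)\|h\|^2\,\mathbb E_i|z|$. Finally, $1+12s+8s^2\le3L^2$. ∎

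**Lemma B.1.** *Let $W$ be admissible. Let $\phi_1,\dots,\phi_r$ be linear forms with coefficients in $\{0,\pm1\}$ whose restrictions are a basis of the dual of $W$. Then the dual basis $z_1,\dots,z_r\in W$ satisfies $\|z_q\|\le\kappa$.*

*Proof.* Append $d-r$ independent defining equations of $W$ to these forms. This gives a nonsingular matrix $B$ with entries in $\{0,\pm1\}$, and $z_q$ is column $q$ of $B^{-1}$. By Cramer's rule, $z_q(\mathbf j)=\det B'/\det B$, where $B'$ has row $q$ replaced by the form $h\mapsto h(\mathbf j)$. Now $|\det B'|\le d!$ and $|\det B|\ge1$. ∎

**Proof of Proposition 3.2.** Give each tuple the weight $\sum_ip_u(i,\mathbf j)$. Scan the tuples in order of decreasing weight, and select a tuple whenever its form is independent, on $W$, of those already selected. This produces a basis with weights $\omega_1\ge\dots\ge\omega_r>0$. Let $z_1,\dots,z_r$ be the dual basis.

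A tuple of weight greater than $\omega_q$ has its form in the span of the first $q-1$ selected forms, so $z_q$ vanishes on it. By Lemma B.1,

$$N_u(z_q)\le m^K\kappa\,\omega_q.$$

Define $B_{qq'}=z_q^\top Hz_{q'}/\omega_{q'}$. By Proposition 3.1(2), the entries of $B$ are at most $c_0=Lm^K\kappa^2$ in absolute value. The same statement shows that $(z_q^\top Hz_{q'})_{q,q'}\succeq\operatorname{diag}(\omega)/(1+T)$. Hence $\det B\ge(1+T)^{-r}$.

Write $h=\sum_q\xi_qz_q$. The matrix $B$ maps $(\omega_q\xi_q)_q$ to $(z_q^\top Hh)_q$, whose entries are at most $\kappa\|Hh\|_W$ in absolute value. Cramer's rule gives

$$\omega_q|\xi_q|\le r!\,c_0^{r-1}(1+T)^r\kappa\|Hh\|_W.$$

Therefore

$$N_u(h)\le m^K\kappa\sum_q\omega_q|\xi_q|\le r\cdot r!\,\big(c_0(1+T)\big)^r\|Hh\|_W\le\chi\|Hh\|_W.$$

For the second claim, fix $\mathbf j$ and choose $z\in W_0$ with $z^\top Hy=y(\mathbf j)$ for all $y\in W_0$. Then $\|Hz\|_{W_0}\le1$, so $N_u(z)\le\chi$. Thus $|h(\mathbf j)|=|z^\top Hh|\le\chi\epsilon$. ∎

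**Proof of Proposition 3.3.** The gradient of a finite, differentiable, strictly convex function on a Euclidean space is a bijection onto an open convex set [15, Theorem 26.5]. Apply this to $f$ on $u+W$, where the Hessian is positive definite. We obtain a smooth path $u_s$, $s\in[0,1]$, from $u$ to $u'$ such that

$$z^\top H(u_s)\dot u_s=z^\top\big(g(u')-g(u)\big)\qquad(z\in W).$$

Propositions 3.1(1) and 3.2 give $\|\frac{d}{ds}p_{u_s}\|_1\le L\chi\|g(u')-g(u)\|_W$. Integration proves part 1.

For part 2, take $W=W_0$ and $u'=u^\star$. While $\|u_s-u\|\le1/L$, Proposition 3.1(1) gives $N_u\le eN_{u_s}$. Proposition 3.2 then gives $\|\dot u_s\|\le e\chi\epsilon$. Since $e\chi\epsilon<1/L$, the path stays in this ball, and the claim follows. ∎

### B.3 Proof of Theorem 5.1

Let $u$ be the normalized point of $\beta^t$, and put $y=u-u^\star$. Then

$$E(\beta^t)=\max_{\mathbf j}y(\mathbf j)-\min_{\mathbf j}y(\mathbf j).$$

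Since $S(u)=S(u^\star)$, the numbers $y(\mathbf j)$ are neither all positive nor all negative. Hence $\|y\|\le E(\beta^t)\le1/L$.

Let $h\in W_0$ solve $z^\top Hh=-g^\top z$ for all $z\in W_0$. By the invariance of $f$, we have $Hh=-g$ on all of $\mathbb R^d$. Since $Ho=\nabla S$ and $g^\top o=S-1=0$, it follows that $\nabla S^\top h=0$.

At a normalized point, $\log S-\mu^\top u$ has gradient $g$ and Hessian $H-\nabla S\nabla S^\top$. Thus $h$ is also its Newton step, and it represents (3) up to block shifts.

Taylor's formula for $g(u^\star)=0$ gives

$$z^\top H(y+h)=\int_0^1(1-s)\,D^3f(u-sy)[z,y,y]\,ds.$$

By Proposition 3.1, $N_{u-sy}\le eN_u$, and the right-hand side is at most $5L^2\|y\|^2N_u(z)$ in absolute value. Proposition 3.2 yields $\|y+h\|\le5L^2\chi\|y\|^2$. Finally, $E(\beta^{t+1})\le2\|y+h\|$. ∎

### B.4 Proof of Lemma 5.2

Quantities without an argument are evaluated at the initial point $u$. For $h\in W$, let $Z(h)$ be the largest active mass at $u+h$.

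In a frozen row, a tuple with no active entry has $z(\mathbf j)=0$ for every $z\in W$. There are at most $nd$ active items, so (4) gives

$$\|\mu\|_W\le\|g(u+h)\|_W+nd\,Z(h).\tag{6}$$

Taking $h=0$ and using $e^{\ell(0)}\le\bar Z$, we obtain $\lambda\le2nd\bar Z$. In particular, $v_i\ge\lambda/(8nd)$ for $i\in I$.

**Step 1: Remove the frozen mass.** For $i\in I$, let $q_{ki}$ be the sum of $P_{kij}$ over the inactive entries $(k,i,j)$. The reference entry is inactive, so $1/(4m)\le q_{ki}\le1$. Put

$$r_{ki}(h)=\sum_{j:\,(k,i,j)\text{ active}}P_{kij}\,e^{(h_{kj}-h_{kj^i_k})/a_k},\qquad V_i=v_i\prod_kq_{ki}^{a_k}.$$

Then $(4m)^{-T}v_i\le V_i\le v_i$ and $r_{ki}(h)\le me^{\ell(h)}/v_i$. Since $h(\mathbf j^i)=0$,

$$v_i(u+h)=V_i\prod_k\big(1+r_{ki}(h)/q_{ki}\big)^{a_k}.\tag{7}$$

For $i\notin I$, the mass $v_i(u+h)$ lies between $e^{\ell_i}$ and $m^Te^{\ell_i}$, where $\ell_i$ is the row term in (5).

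Define $G(h)=S(u+h)-\sum_{i\in I}V_i$. It is a sum of nonnegative row contributions, and it is positive because some item is active. Moreover, $f(u+h)=G(h)-\mu^\top h+\text{const}$.

Suppose that $e^{\ell(h)}\le2nd\bar Z$. For $i\in I$, the number $y=4m^2e^{\ell(h)}/v_i$ is at most $32m^2nd$. By (7), row $i$ contributes at most

$$v_i\big((1+y)^T-1\big)\le4m^2T(1+32m^2nd)^Te^{\ell(h)}.$$

Summing over all rows gives

$$G(h)\le\Gamma e^{\ell(h)}\qquad\text{whenever }e^{\ell(h)}\le2nd\bar Z.\tag{8}$$

If $\lambda=0$, then $\mu^\top h=0$ on $W$, and (8) gives $\inf G=0$. This infimum is not attained, which contradicts the coercivity of $f$. Thus $\lambda>0$.

The program in step (b) is feasible, because a polyhedral function attains a finite infimum. It is bounded, because $G\le\Gamma\lambda$ on its feasible set and $f$ is bounded below. The stage is therefore well defined.

**Step 2: Bound the gap at $\hat h$.** Put $x(h)=\max\{\ell(h)-\log\lambda,\,0\}$. We claim that, for $h\in W$,

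$$G(h)\ge\lambda x(h)^2/\Gamma,\qquad\mu^\top(h-\hat h)\le\Gamma\lambda\,x(h).\tag{9}$$

For the first inequality, assume that $x=x(h)>0$. If a row attains $\ell(h)$, then $G(h)\ge\lambda e^x$. If an entry $(k,i,j)$ attains it, then (7) and $a_k\ge1/L$ give

$$G(h)\ge(4m)^{-T}\,v_i\Big(\big(1+\lambda e^x/v_i\big)^{1/L}-1\Big).$$

The right-hand side is nondecreasing in $v_i$, since $y\mapsto(1+y)^{1/L}-1$ is concave and vanishes at zero. Replacing $v_i$ by $\lambda/(8nd)$ gives

$$G(h)\ge\frac{\lambda\,(e^{x/L}-1)}{8nd\,(4m)^T}\ge\frac{\lambda x^2}{16ndL^2(4m)^T}\ge\frac{\lambda x^2}\Gamma.$$

For the second inequality, expand the maxima in (5). The condition $\ell(h)\le s$ becomes a finite family of inequalities

$$\phi(h)\le\text{const}+a\,s,$$

where $\phi$ has coefficients in $\{0,\pm1\}$ and $a\in\{1,a_1,\dots,a_K\}$. By linear programming duality and Carathéodory's theorem, $\mu^\top h=\sum_qy_q\phi_q(h)$ on $W$. Here $y_q\ge0$, and the $\phi_q$ belong to constraints tight at $\hat h$ and are independent on $W$.

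Extend these forms to a basis using coordinate forms. With the dual basis of Lemma B.1, we get $y_q=\mu^\top z_q\le\kappa\|\mu\|_W\le\kappa\lambda$. Also, $\phi_q(h-\hat h)\le(1+T)x(h)$. Summing over at most $d$ forms proves (9).

By (8) and (9), every $h\in W$ satisfies

$$f(u+\hat h)-f(u+h)\le\lambda\big(\Gamma+\Gamma x(h)-x(h)^2/\Gamma\big)\le\Gamma^3\lambda.\tag{10}$$

**Step 3: Bound the curvature.** Let $h,z\in W$ and $i\in I$. At $u+h$, the conditional probability that a tuple in row $i$ has no active entry is $\theta=\prod_kq_{ki}/(q_{ki}+r_{ki}(h))$. This row contributes at most $v_i(u+h)(1-\theta)\|z\|$ to $N_{u+h}(z)$. By (7), its contribution to $G(h)$ is at least

$$v_i(u+h)\,(1-\theta^{1/L})\ge v_i(u+h)\,(1-\theta)/L.$$

Including the rows outside $I$, we obtain $N_{u+h}(z)\le LG(h)\|z\|$.

Now suppose that $f(u+h)\le f(u+\hat h)$. With $x=x(h)$, inequalities (8) and (9) give

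$$\lambda x^2/\Gamma\le G(h)\le\Gamma\lambda(1+x).$$

Hence $x\le2\Gamma^2$ and $G(h)\le3\Gamma^3\lambda$. By Proposition 3.1, at every point within Euclidean distance $1/\Gamma$ of $u+h$,

$$z^\top Hz\le eL^2KG(h)\|z\|_2^2\le\Gamma^4\lambda\|z\|_2^2\qquad(z\in W).\tag{11}$$

**Step 4: Analyze the ellipsoid step.** Let $\tilde f(z)=f(u+\hat h+z)/\lambda$ on $W$, and let $z^\circ$ minimize $F$. From $F(z^\circ)\le F(0)$ and (10),

$$\|z^\circ\|_2\le\Gamma^{11},\qquad\|\nabla\tilde f(z^\circ)\|_2=2\Gamma^{-19}\|z^\circ\|_2\le2\Gamma^{-8}.$$

Also $\tilde f(z^\circ)\le\tilde f(0)$, so (11) applies around $z^\circ$.

The initial ellipsoid contains the ball of radius $\Gamma^{-24}$ about $z^\circ$. Unless the method finds $z^\circ$ itself, the stopping rule implies that some cut discards a point of this ball. By convexity, $F$ at the center of that cut is no larger than at the discarded point. The returned point therefore satisfies

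$$F(z)-F(z^\circ)\le\Gamma^4\cdot\Gamma^{-48}.$$

Strong convexity gives $\Gamma^{-19}\|z-z^\circ\|_2^2\le\Gamma^{-44}$, so $\|z-z^\circ\|_2\le\Gamma^{-12}$. By (11), $\|\nabla\tilde f(z)\|_2\le3\Gamma^{-8}$. With $h'=\hat h+z$ and $u'=u+h'$, we conclude that

$$\|g(u')\|_W\le6\sqrt d\,\Gamma^{-8}\lambda\le\Gamma^{-6}\lambda.\tag{12}$$

**Step 5: Find a large active mass.** It remains to show that $Z=Z(h')\ge\lambda/\Gamma$. If $\lambda=\|\mu\|_W$, then (6) and (12) give $Z\ge\lambda/(2nd)$.

Otherwise $e^{\ell(h')}\ge\lambda$. If a row attains $\ell(h')$, its mass at $u'$ is at least $\lambda$. If an entry $(k,i,j)$ attains it, put $\xi=e^{\ell(h')}/v_i\ge\lambda/v_i$. Then

$$X_{kij}(u')=\frac{v_i(u')\,\xi}{q_{ki}+r_{ki}(h')}\ge\frac{(4m)^{-T}v_i\,\xi}{1+m\xi}\ge\frac{(4m)^{-T}\lambda}{1+8mnd}\ge\frac\lambda\Gamma.$$

Together with (12), this proves the lemma. ∎

### B.5 Proof of Theorem 5.3

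Each stage adds a row to $I$ or lowers $\dim W$, so there are at most $n+d$ stages. Number them from zero. Let $W_l$ be the subspace used in stage $l$, and let $u^l$ be the point it produces. Let $Z_l$ and $\phi_l$ be the mass and the form of the item it freezes.

**Step 1: Later stages preserve earlier masses.** Put $\zeta=4(n+d)\Gamma^{-4}\le1/(2m)$. We prove by induction on $l'$ that Lemma 5.2 applies to stage $l'$, and that

$$Z_{l'}\le2Z_l,\qquad\|p_{u^{l'}}-p_{u^l}\|_1\le\zeta Z_l\qquad(l\le l').\tag{13}$$

The lemma applies to stage zero with $\bar Z=2$. Indeed, $I$ is empty, the initial point has $S=1$, and $|\mu^\top z|\le\|z\|$.

Assume the claim through stage $l'$. A row $i$ frozen in stage $l\le l'$ had $v_i=Z_l$ and $X_{kij^i_k}\ge Z_l/m$ at $u^l$. By (13), at $u^{l'}$ it satisfies

$$Z_{l'}/4\le Z_l/2\le v_i\le2Z_l,\qquad P_{kij^i_k}\ge1/(4m).\tag{14}$$

An item active in stage $l'+1$ was either active in stage $l'$ or is an entry of the row just frozen. In both cases its mass at $u^{l'}$ is at most $Z_{l'}$. Also $W_{l'+1}\subseteq W_{l'}$. Lemma 5.2 therefore applies to stage $l'+1$ with $\bar Z=Z_{l'}$.

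Proposition 3.3(1), applied on $W_{l'+1}$, gives

$$\|p_{u^{l'+1}}-p_{u^{l'}}\|_1\le L\chi\Gamma^{-5}(Z_{l'}+Z_{l'+1})\le\Gamma^{-4}(Z_{l'}+Z_{l'+1}).$$

No active mass changes by more than this amount, so $Z_{l'+1}\le(1+3\Gamma^{-4})Z_{l'}$. The same two bounds hold for all earlier consecutive stages. Multiplying the second bounds and summing the first, over at most $n+d$ stages, proves (13) for $l'+1$.

**Step 2: Bound the final gradient in every direction.** Let $u$ be the final point. By (4), Lemma 5.2 and (13),

$$\|g(u)\|_{W_l}\le(\Gamma^{-5}+\zeta)Z_l\le2\zeta Z_l\qquad\text{for every stage }l.\tag{15}$$

The item frozen in stage $l$ has mass at least $Z_l/2$ at $u$. If it is a row $i$, then $\phi_l(z)=z(\mathbf j^i)$. If it is an entry $(k,i,j)$, then $\phi_l(z)=z(\mathbf j')-z(\mathbf j^i)$, where $\mathbf j'$ is $\mathbf j^i$ with coordinate $k$ changed to $j$. By (14) and $v_i\ge X_{kij}$, each tuple involved has $p_u(i,\cdot)\ge(4m)^{-K}Z_l/2$. Hence

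$$Z_l\,|\phi_l(z)|\le2(4m)^KN_u(z).\tag{16}$$

Consider the stages in which the dimension drops. Their forms $\phi_l$ are a basis of the dual of $W_0$. The dual basis satisfies $z_l\in W_l$, and $\|z_l\|\le\kappa$ by Lemma B.1. Expanding $z=\sum_l\phi_l(z)z_l$ and using (15) and (16), we get

$$|g(u)^\top z|\le\sum_l2\zeta\kappa Z_l|\phi_l(z)|\le4d\zeta\kappa(4m)^KN_u(z)\le\Gamma^{-3}N_u(z).$$

Proposition 3.3(2) now gives $\|u-u^\star\|\le3\chi\Gamma^{-3}\le\Gamma^{-2}$. Therefore $E(\beta^0)\le2\Gamma^{-2}\le1/(2Q)$.

**Step 3: Apply the local theorem.** Theorem 5.1 and induction give $QE(\beta^t)\le2^{-2^t}$. As shown in Appendix B.3, the normalized point of $\beta^t$ is within $E(\beta^t)$ of $u^\star$. By Proposition 3.1(1), each $\log p(i,\mathbf j)$ differs from its optimal value by at most $LE(\beta^t)\le2^{-2^t}$. Taking marginals gives the bounds for $v^t$ and $X^t$.

**Step 4: Count the operations.** The condition $\|z\|\le1$ is equivalent to $\sum_k\max_jz_{kj}\le1$ and $\sum_k\min_jz_{kj}\ge-1$. Thus $\|\mu\|_W$ and $\hat h$ are obtained from linear programs of polynomial size with $\{0,\pm1\}$ matrices. Lemma 2.1 computes $\inf_W\ell$.

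Each central cut reduces the volume by a factor $e^{-\Omega(1/d)}$. Step (c) therefore needs $O(d^2\log\Gamma)$ evaluations of $f$ and its gradient. Finally,

$$\log\Gamma=O\big(d^2\log d+d\log(L(1+T))+(1+T)\log(nd)\big).$$

Summing over at most $n+d$ stages completes the proof. ∎

### B.6 Proof of Proposition 5.4

**Part 1.** We adapt the argument of [8, 17] to Armijo backtracking. In this part, norms are Euclidean, $g$ and $H$ are the derivatives of $\mathcal L$, and $v$ is normalized.

The Hessian satisfies $z^\top Hz=J_\eta+J_\tau$, where

$$J_\eta=\frac1\eta\sum_{i,k}v_iw_k\operatorname{Var}_{P_{ki}}(z_k),\qquad J_\tau=\frac1\tau\operatorname{Var}_v(y),\qquad y_i=\sum_{k,j}w_kP_{kij}z_{kj}.$$

Each variance is at most $\|z\|^2/2$, so $\|H\|\le M/4$.

Differentiate along $h$, and put $\omega=\max_k\operatorname{osc}h_k\le\sqrt2\|h\|$. We have $|\dot P_{kij}|\le\omega P_{kij}/\eta$ and $|\dot v_i|\le\omega v_i/\tau$. Also $\dot y_i=\eta^{-1}\sum_kw_k\operatorname{Cov}_{P_{ki}}(z_k,h_k)$, so $\sum_iv_i\dot y_i^2\le\omega^2J_\eta/(4\eta)$. The derivative of a variance with respect to its weights is $\sum_j\dot p_j(z_j-\bar z)^2$. Hence

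$$|\dot J_\eta|\le\omega\Big(\frac1\eta+\frac1\tau\Big)J_\eta,\qquad|\dot J_\tau|\le\frac{\omega J_\tau}\tau+\omega\sqrt{\frac{J_\eta J_\tau}{\eta\tau}}.$$

It follows that $|D^3\mathcal L[z,z,h]|\le M\|h\|\,z^\top Hz$. With $B(h)=\mathcal L(\beta+h)-\mathcal L(\beta)-g^\top h$, Taylor's formula gives

$$\|g(\beta+h)-g-Hh\|\le MB(h),\qquad B(h)\le\tfrac12e^{M\|h\|}\,h^\top Hh.\tag{17}$$

Now let $h$ be the search direction, and put $\gamma=\|g\|$, $q=-g^\top h$ and $x=A\|h\|$. The Newton system gives

$$\gamma\|h\|^2\le q\le\gamma\|h\|,\qquad h^\top Hh\le(1+C_E)q.$$

By (17), the Armijo condition $B(sh)\le(1-\sigma)sq$ holds for $s\le1/(2(1+C_E)\max\{1,x\})$. The accepted step size $s$ is at least $c$ times this number.

Since $Hh=-g-\gamma h+(H-H_\rho)h$ and $B(sh)\le sq$, (17) also gives

$$\gamma^+\le\gamma\,(1-s+sx).$$

The gap $\delta=\mathcal L(\beta)-\mathcal L(\beta^\star)$ is at most $\gamma R$, so $\delta^+\le\delta\,(1-\sigma s\|h\|^2/R)$. Put $\nu=A^2R/\sigma$. Using $1-x+x^2\ge\frac12\max\{1,x\}$, we obtain

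$$\gamma^+(\delta^+)^\nu\le\gamma\delta^\nu e^{-s(1-x+x^2)}\le\gamma\delta^\nu e^{-c/(4(1+C_E))}.$$

Initially $\gamma\delta^\nu\le2(2R)^\nu$. If $\gamma>\epsilon$, smoothness gives $\delta\ge\gamma^2/M$, so $\gamma\delta^\nu>\epsilon(\epsilon^2/M)^\nu$. Comparing these bounds proves part 1.

**Part 2.** Take $w=\pi=\mu_1=\mu_2=(\frac12,\frac12)$ and

$$C_1=\begin{pmatrix}0&0\\\Delta&0\end{pmatrix},\qquad C_2=\begin{pmatrix}0&\Delta\\0&0\end{pmatrix}.$$

The objective is invariant under reversing the four coordinates of $\beta$. The fixed points with zero block sums form the line $\beta=x(1,-1,-1,1)$. At points of this line, the gradient lies in the line and the Hessian preserves it. The iterates therefore stay on the line, where

$$\mathcal L=\varphi(x)=\frac\eta2\log\frac{(1+e^{-2x/\eta})(1+e^{(2x-\Delta)/\eta})}4.$$

The minimizer is $x^\star=\Delta/4$. Put $r=(1+e^{2x/\eta})^{-1}$ and $r'=(1+e^{(\Delta-2x)/\eta})^{-1}$. For $0\le x\le\Delta/2$,

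$$\varphi'=r'-r,\qquad\varphi''=\frac2\eta\big(r(1-r)+r'(1-r')\big)\ge\frac{|\varphi'|}\eta.$$

The eigenvalue along the line is $\varphi''/4$, which is at most $e^{-\Delta/(2\eta)}/\eta$ at $x^\star$.

A step of size $s\le1$ with shift $\alpha\ge0$ changes $x$ by $-s\varphi'/(\varphi''+4\alpha)$. For $0\le x\le x^\star$, this change lies in $[0,\eta]$. Hence $0\le x^t\le\Delta/8$ for $t\le\Delta/(8\eta)$. Since $E=2|x-x^\star|/\tau$ on the line, the claim follows. ∎
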